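\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bW}{\mathbf W}
\newcommand{\bI}{\mathbf I}\newcommand{\bR}{\mathbf R}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}\newcommand{\bH}{\mathbf H}\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\cX}{\mathcal X}\newcommand{\cS}{\mathcal S}\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cQ}{\mathcal Q}\newcommand{\cL}{\mathcal L}
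\newcommand{\cM}{\mathcal M}\newcommand{\cK}{\mathcal K}\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Pa}{Pa}\DeclareMathOperator{\Fa}{Fa}\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\Comp}{Comp}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rank}\DeclareMathOperator{\spn}{span}

\title{\textbf{Identifiability of Linear Structural Causal Models\\ with Arbitrary Deterministic Relations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear structural causal model (SCM), an observed variable may have no noise of its own and be determined by other observed variables and latent confounders. Yang, Nafea, Ghassami and Kiyavash gave identifiability conditions for such models, assuming acyclicity and that every variable contains strictly more sources than each of its observed causes. In this paper we remove both assumptions. We prove that a faithful linear SCM is determined by its mixing matrix if and only if it is acyclic and every group of two or more observed variables has more outside parents than any one of its members has parents. This condition can be checked in polynomial time. When it fails, we describe all equivalent models and characterize the total effects that remain identifiable. We give a recovery algorithm that is polynomial for bounded in-degree, and show that recovery in general is NP-hard under randomized reductions. In the original setting, we show that the earlier conditions guarantee uniqueness only among the models that satisfy them, and that they are not necessary. We replace them by an exact condition and extend the earlier class to a maximal identifiable one. In a family of random sparse diagrams, our condition holds with probability tending to one and the earlier conditions with probability tending to zero.
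\end{abstract}

\section{Introduction}
Learning causal relations without experiments requires assumptions on how the data were generated. A standard choice is the linear structural causal model (SCM), in which each observed variable is a linear function of other observed variables and of independent sources. Most of its theory gives every observed variable a source of its own. This excludes aggregates, nodes that only relay what they receive, and every system with fewer sources than observed variables.

\citet{yang22a} began the study of identifiability when deterministic relations and latent confounders occur together. Their propagation SCM (P-SCM) is acyclic, and along each causal connection the effect contains strictly more sources than the cause. Their main theorem gives two conditions for unique identifiability, the unique components condition and the marriage condition. This leaves out much of the deterministic case. With $m$ sources, no causal path in a P-SCM has more than $m$ edges. Moreover, under the marriage condition in the form that their proof uses, a variable whose parents are all observed can have no children. They close by asking whether a weaker goal than unique identifiability admits simpler conditions that can be verified efficiently.

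We consider all linear SCMs, with arbitrary deterministic relations and with feedback allowed. Our main result (Theorem~\ref{thm:main}) characterizes unique identifiability by one counting condition, which we call the \emph{strict marriage condition}. It covers the class of all models, the class of acyclic models and the class of P-SCMs. For instance, it identifies every edge and coefficient of arbitrarily deep deterministic networks driven by three sources. We then describe the full set of models compatible with the data (Theorem~\ref{thm:equiv}) and give polynomial-time criteria for single effects (Theorem~\ref{thm:effects}), which answers the question above. Theorem~\ref{thm:alg} gives upper and lower bounds on the cost of recovery.

We also sharpen the earlier theorem in its own setting. Read as uniqueness among all P-SCMs that satisfy its assumptions, it fails in both directions, and Theorem~\ref{thm:B} gives the correct condition. Its sufficiency proof does establish uniqueness among the models satisfying the two conditions. Theorem~\ref{thm:max} extends that guarantee to a strictly larger class of P-SCMs, which cannot be enlarged further.

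\textbf{Related work.} For linear non-Gaussian models with latent variables, identifiability was studied by \citet{hoyer08}, \citet{saleh20} and \citet{adams21}. The bottleneck condition of the last paper is a minimum-cut condition on sets of children, analogous to ours on sets of parents. \citet{tram24} characterized the identifiable single effects. \citet{dai26} characterized distributional equivalence with latent variables and cycles, using ranks defined by matchings. In these works every variable has its own noise, in the true model and in its competitors, so they do not cover our setting. In \citet{yang22b,yang24}, only leaf variables measured with error may lack noise. \citet{li24} treat deterministic relations by score-based search.

Our tools come from transversal matroids. The uniqueness of a maximal presentation, and the count behind Lemma~\ref{lem:basis}, are classical \citep{bondy72,mason72}. \citet{ardila08} translated this uniqueness to directed graphs. \citet{marcott19} showed that, up to closure, the row spaces of matrices with a given zero pattern depend only on its matroid. Theorem~\ref{thm:equiv} adapts these facts to SCMs, and we prove what we need of them. Reassigning equations around a cycle is due to \citet{lacerda08}, our edge reversal resembles that of \citet{chick95}, and our hardness proof uses a determinant construction of \citet{khach95}.

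\section{System model}
\textit{Notation.} We write $[n]=\{1,\dots,n\}$, and $\mathbf M[I,J]$ for the submatrix of $\mathbf M$ with rows $I$ and columns $J$. The \emph{matching number} of a matrix is the largest number of non-zero entries with no two in the same row or column.

\subsection{Generating model}
Let $\cX=\{x_1,\dots,x_p\}$ be the observed variables, let $\cS=\{s_1,\dots,s_m\}$ be independent non-degenerate sources, and put $\cV=\cX\cup\cS$. A \emph{model} is a pair $(\bA,\bB)$ such that $\bA$ has zero diagonal and $\bI-\bA$ is invertible. It generates
\[
X=\bA X+\bB S,\qquad\text{that is,}\qquad X=\bW S,\quad \bW=\bT\bB,\quad \bT=(\bI-\bA)^{-1}.
\]
We call $\bW$ the mixing matrix. The \emph{diagram} $G$ has an edge $x_i\to x_k$ when $a_{ki}\ne0$ and an edge $s_j\to x_k$ when $b_{kj}\ne0$. The parent set $\Pa(x_k)\subseteq\cV$ includes parents of both kinds. We write $\Ex(x_k)=\Pa(x_k)\cap\cS$ for the exogenous parents and $\Fa(x_k)=\Pa(x_k)\cup\{x_k\}$ for the \emph{family}. These notations extend to sets by taking unions. The \emph{equation matrix} is
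\[
\bR=[\,\bI-\bA,\ -\bB\,].
\]
Its columns are indexed by $\cV$, and its $k$-th row $R_k$ has support $\Fa(x_k)$.

Let $\Comp(x_k)$ be the set of sources with a directed path to $x_k$. Following \citet{yang22a}, the \emph{possible parent set} of $x_k$ is
\[
\cP_k=\{x_i:\Comp(x_i)\subsetneq\Comp(x_k)\},
\]
and a model is a \emph{P-SCM} if the observed parents of each $x_k$ lie in $\cP_k$. Every P-SCM is acyclic.

\subsection{Identifiability assumptions}
\begin{assumption}[Separability]
The observations determine $\bW$ up to permutation and scaling of its columns.
\end{assumption}
This is the assumption of \citet{yang22a}. It holds, for example, for non-Gaussian sources when the columns of $\bW$ are pairwise linearly independent \citep{erik04}. Some further assumption is needed, since the model $(\mathbf 0,\bW)$ reproduces any $\bW$.

\begin{assumption}[Faithfulness]\label{as:faith}
A minor of $\bW$ is zero only if it is zero for every model with the same diagram.
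\end{assumption}
This is a form of the bottleneck faithfulness of \citet{adams21}. Minors are rational functions of the edge weights, so for each diagram it holds almost surely with respect to Lebesgue measure on the weights. Section~\ref{sec:B} treats the faithfulness assumption of \citet{yang22a}.

\begin{definition}
Let $\cG$ be a class of diagrams closed under relabeling of the sources. A faithful model with diagram in $\cG$ is \emph{uniquely identifiable in $\cG$} if no other faithful model with diagram in $\cG$ has the same mixing matrix. A parameter is \emph{identifiable in $\cG$} if it takes one value over all such models in which it is defined.
\end{definition}
Permuting and scaling the columns of $\bW$ amounts to doing the same to $\bB$. Under separability, unique identifiability therefore means that the observations determine $\bA$ exactly and $\bB$ up to these operations.

\section{Conditions for unique identifiability}
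An alternative model arises when the equation of one variable can be added to that of another without violating faithfulness. We first describe in terms of the diagram when this is possible, and then state the condition that excludes it.

\subsection{Closed families}
For $D\subseteq\cX$, let $\partial(D)=|\Pa(D)\setminus D|=|\Fa(D)|-|D|$ be its number of outside parents.

\begin{definition}
The \emph{absorbed set} $\cD_k$ of $x_k$ is the union of the minimizers of $\partial$ among the subsets of $\cX$ that contain $x_k$. The \emph{closed family} of $x_k$ is $\Phi_k=\Fa(\cD_k)$. Two diagrams on $\cV$ are \emph{equivalent} if they have the same multiset of closed families.
\end{definition}
We show in Lemma~\ref{lem:closure} that, in a faithful model, $\Phi_k$ consists of the variables that are linear functions of $\Pa(x_k)$.

One maximum flow computation gives $\cD_k$. Join a start node to each $x_l$ with capacity $1$, or $\infty$ if $l=k$. Join $x_l$ with capacity $\infty$ to a copy of each $v\in\Fa(x_l)$, and join each copy to an end node with capacity $1$. The cheapest cut that keeps exactly the variables $D\ni x_k$ on the start side has value $p+\partial(D)$. Hence $\cD_k$ is read from the minimum cut with the largest start side.

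\subsection{The strict marriage condition}
\begin{condition}[Strict marriage condition]\label{cond}
The variable $x_k$ satisfies the strict marriage condition relative to $\mathcal Y\subseteq\cX$ if
\[
|\Fa(C)\setminus\Fa(x_k)|>|C|\qquad\text{for every non-empty } C\subseteq\mathcal Y\setminus\{x_k\}.
\]
\end{condition}
This is Hall's condition with a surplus of one. The inequality is the same as $\partial(C\cup\{x_k\})>|\Pa(x_k)|$. Thus the condition relative to $\cX$ says that $\cD_k=\{x_k\}$. Relative to any $\mathcal Y$, it is checked by the flow above, restricted to $\mathcal Y\cup\{x_k\}$.

\subsection{Main result}
\begin{theorem}\label{thm:main}
Consider a faithful model with diagram $G$.
\begin{enumerate}[(a)]
\item It is uniquely identifiable among all models if and only if $G$ is acyclic and every $x_k$ satisfies Condition~\ref{cond} relative to $\cX$.
\item If $G$ is acyclic, it is uniquely identifiable among acyclic models if and only if every $x_k$ satisfies Condition~\ref{cond} relative to $\cX$.
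\item If it is a P-SCM, it is uniquely identifiable among P-SCMs if and only if every $x_k$ satisfies Condition~\ref{cond} relative to $\cP_k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on the following description of all compatible models. Let $\cQ$ be the space of $p\times p$ matrices $\bQ$ with $q_{kl}=0$ whenever $x_l\notin\cD_k$.

\begin{theorem}\label{thm:equiv}
\begin{enumerate}[(a)]
\item Let $\bR$ be the equation matrix of a faithful model. A model with equation matrix $\bR'$ is faithful and has the same mixing matrix if and only if $\bR'=\bPi\bQ\bR$ for a permutation matrix $\bPi$ and an invertible $\bQ\in\cQ$. In that case the two diagrams are equivalent.
\item If $G$ and $G'$ are equivalent, then almost every model with diagram $G$ has the same mixing matrix as a faithful model with diagram $G'$.
\end{enumerate}
\end{theorem}

Single effects may be identifiable even when the model is not. For $i\ne j$, the \emph{total effect} of $x_i$ on $x_j$ is $T_{ji}/T_{ii}$. It is defined when $T_{ii}\neq0$, and $T_{ii}=1$ in acyclic models. Call a permutation $\pi$ of $[p]$ \emph{admissible} if $x_l\in\Phi_{\pi(l)}$ for all $l$, and put
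\[
\cK_i=\{x_k: x_{\pi(i)}\in\cD_k\text{ for some admissible }\pi\},\qquad \cE_k=\cD_k\cap\cP_k .
\]
The set $\cK_i$ is found by $p$ bipartite matching tests, so the next criteria take polynomial time. Paths of length zero are allowed in them.

\begin{theorem}\label{thm:effects}
The following hold for almost every model with diagram $G$.
\begin{enumerate}[(a)]
\item The total effect of $x_i$ on $x_j$ is identifiable among all models if and only if every directed path from $\cK_i$ to $x_j$ contains $x_i$.
\item For a P-SCM, this effect is identifiable among P-SCMs if and only if no $x_k$ with $x_i\in\cE_k$ has a directed path to $x_j$. The coefficient of $v\in\cV$ in the equation of $x_k$ is identifiable among P-SCMs if and only if $v\notin\Fa(\cE_k)$.
\end{enumerate}
\end{theorem}

\subsection{Recovery from the mixing matrix}\label{sec:rec}
We identify $x_k$ with the $k$-th row of $\bW$, and $s_j$ with the $j$-th unit vector of $\mathbb R^m$. For $F\subseteq\cV$, let $\rk F=\dim\spn F$ and $\cl(F)=\{v\in\cV:v\in\spn F\}$. We call $F$ \emph{closed} if $F=\cl(F)$. A \emph{relation} is a vector $c\in\mathbb R^{\cV}$ with $\sum_v c_v v=0$. The relations supported in $F$ form a space $\cL(F)$ of dimension $|F|-\rk F$. All of these objects are computed from $\bW$.

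\begin{algorithm}[ht]
\KwIn{A mixing matrix $\bW$. Start with an empty list of labeled relations.}
\For{each closed set $F$, in order of increasing rank, until the list has $p$ entries}{
Append as few relations from $\cL(F)$ as possible, with label $F$, so that the entries whose labels are subsets of $F$ span $\cL(F)$\;}
Match the entries to the observed variables so that the entry matched to $x_k$ has a non-zero coefficient on $x_k$\;
Scale that coefficient to $1$ and use the entry as row $k$ of $\bR'$\;
\KwOut{The equation matrix $\bR'$ and the labels.}
\caption{Closed Family Recovery}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
\begin{enumerate}[(a)]
\item Let $\bW$ come from a faithful model in which each variable has at most $d$ parents. Algorithm~\ref{alg} uses $(p+m)^{d+O(1)}$ arithmetic operations, without knowing $d$. It returns the multiset of closed families and a faithful model with mixing matrix $\bW$. In particular, it returns the true model under the condition of Theorem~\ref{thm:main}(a).
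\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the diagram from a rational mixing matrix, even if the matrix is promised to come from a faithful P-SCM that is uniquely identifiable among all models.
\end{enumerate}
\end{theorem}

\section{Comparison with the earlier conditions}
We first recall the conditions of \citet{yang22a}. Start with $J=\cP_k$. In each round, mark the sources that have exactly one child in $J$, and remove those children from $J$. When no such source is left, mark all of $\Ex(J)$. Let $Z_k$ be the set of marked sources. The \emph{unique components condition} is $\Ex(x_k)\cap Z_k=\emptyset$. The \emph{marriage condition} is $|\Ex(C)|\ge|C|$ for all $C\subseteq\cP_k$.\footnote{This is the form used in their sufficiency proof. They also state it with $\Comp$ in place of $\Ex$, but that form is weaker. It holds for the parent sets $\{s_1,s_2\}$, $\{s_3,s_4\}$, $\{x_1,x_2\}$, $\{x_1,x_2,x_3,s_5\}$ of $x_1,\dots,x_4$, where the coefficients of $x_4$ are undetermined even if the diagram is known.} Let $\cG_0$ be the class of P-SCM diagrams that satisfy both conditions for all $k$.

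\subsection{The exact condition under P-SCM faithfulness}\label{sec:B}
The faithfulness assumption of \citet{yang22a} has two parts. The first says that row $k$ of $\bW$ has support $\Comp(x_k)$. The second excludes accidental rank deficiencies in $\bB$. We take it in the form that holds almost surely for every diagram: the rank of each submatrix of $\bB$ equals its matching number. We call a model with these two properties \emph{$\bB$-faithful}.

\begin{theorem}\label{thm:B}
A $\bB$-faithful P-SCM is the only $\bB$-faithful P-SCM with its mixing matrix if and only if
\begin{equation}\label{eq:B}
|\Ex(C)\setminus\Ex(x_k)|>|C|\qquad\text{for all $k$ and all non-empty }C\subseteq\cP_k .
\end{equation}
\end{theorem}
Under either notion of faithfulness, membership in $\cG_0$ is neither necessary nor sufficient for uniqueness among P-SCMs; see Examples~\ref{ex:nec} and~\ref{ex:suf}.

\subsection{A maximal identifiable class}
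Restricting attention to $\cG_0$ selects one of several equivalent explanations, and this can be useful. For example, if $x_1=s_1$, the data cannot distinguish $x_2=ax_1+s_2$ from $x_2=as_1+s_2$, and $\cG_0$ selects the first. All such selections can be kept while the class is enlarged.

\begin{theorem}\label{thm:max}
There is a class $\cG^*\supsetneq\cG_0$ of P-SCM diagrams that contains exactly one P-SCM diagram equivalent to any given one, and contains every diagram satisfying the condition of Theorem~\ref{thm:main}(c). Every faithful model with diagram in $\cG^*$ is uniquely identifiable in $\cG^*$, and can be recovered in $(p+m)^{d+O(1)}$ operations, where $d$ is its maximum in-degree. Every strictly larger class of P-SCM diagrams has a faithful model that is not uniquely identifiable in it.
\end{theorem}

\section{Satisfiability of the conditions}
In simulations, \citet{yang22a} found that their conditions seldom hold when $m\le p$. The next result separates the two sets of conditions in that regime.

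\begin{proposition}\label{prop:random}
Fix $d\ge3$. Let each $x_k$ independently choose a uniformly random set of $d$ parents from $\cS\cup\{x_1,\dots,x_{k-1}\}$. Suppose that $m\le p$ and $m/p^{2/d}\to\infty$. With probability tending to one, the diagram satisfies the condition of Theorem~\ref{thm:main}(a) and does not belong to $\cG_0$.
\end{proposition}

\section{Conclusion}
We characterized unique identifiability and observational equivalence for linear SCMs with no restriction on their deterministic relations. The conditions are easy to check on a diagram, although finding the diagram is hard in the worst case. Two questions remain open here. Among acyclic models that need not be P-SCMs, we have shown only that the criterion of Theorem~\ref{thm:effects}(a) is sufficient for a single effect. Also, our results take the exact mixing matrix as input and give no finite-sample guarantee.

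\appendix
\section{Examples}
\begin{example}[The unique components condition is not necessary]\label{ex:nec}
Let $x_1,x_2,x_3$ have parent sets $\{s_1,s_2,s_3\}$, $\{x_1,s_1,s_4\}$ and $\{s_2,s_5\}$. This is a P-SCM whose only non-empty possible parent set is $\cP_2=\{x_1\}$. The unique components condition fails, because $s_1\in\Ex(x_2)\cap Z_2$. However, each variable has at most three parents and each group of two or more has at least four outside parents. So Theorem~\ref{thm:main}(a) gives unique identifiability. Condition \eqref{eq:B} also holds, since $\Ex(x_1)\setminus\Ex(x_2)=\{s_2,s_3\}$.
\end{example}

\begin{example}[The earlier conditions are not sufficient among all P-SCMs]\label{ex:suf}
Example~1 of \citet{yang22a} is
\[
x_1=b_{11}s_1+b_{12}s_2,\qquad x_2=b_{21}s_1+b_{23}s_3,\qquad x_3=a_{31}x_1+a_{32}x_2+b_{31}s_1 .
\]
Its diagram is in $\cG_0$, with $Z_3=\{s_2,s_3\}$. Eliminating $s_1$ from the last equation gives
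\[
x_3=(a_{31}+b_{31}/b_{11})\,x_1+a_{32}x_2-(b_{31}b_{12}/b_{11})\,s_2 .
\]
The new P-SCM has the same mixing matrix and a different effect of $x_1$ on $x_3$. The change of parameters is birational, so the new model is almost surely faithful in both senses.
\end{example}

\begin{example}[A deep deterministic network]
Denote three sources by $x_{-2},x_{-1},x_0$, and let $x_k=\alpha_kx_{k-1}+\beta_kx_{k-3}$ for $k\in[p]$. Every $x_k$ with $k\ge2$ contains all three sources, so for $p\ge3$ this is not a P-SCM. The inclusion $\{l-1,l-3\}\subseteq\{k,k-1,k-3\}$ forces $l=k$. By the first paragraph of Appendix~\ref{app:random}, Condition~\ref{cond} holds relative to $\cX$ at every variable. For every $p$, the model is therefore almost surely uniquely identifiable among all models.
\end{example}

\section{Proof of main theorem}\label{app:main}
\subsection{Matrix representation of the condition}
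We use the terms of Section~\ref{sec:rec}. The rows of $\bR=(\bI-\bA)[\bI,-\bW]$ form a basis of $\cL(\cV)$. Hence two models have the same mixing matrix exactly when their equation matrices have the same row space.

\begin{lemma}\label{lem:basis}
In a faithful model the following hold.
\begin{enumerate}[(a)]
\item For every $Z\subseteq\cV$, the rank of $\bR[[p],Z]$ equals its matching number $\nu(Z)$.
\item For every closed set $F$, the rows $R_k$ with $\Fa(x_k)\subseteq F$ form a basis of $\cL(F)$. In particular, there are $|F|-\rk F$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\hat\bR$ have the support of $\bR$, with independent indeterminates as its non-zero entries. Distinct matchings give distinct monomials, so each submatrix of $\hat\bR$ has rank equal to its matching number. Each $p\times p$ minor of $\bR$ is $\pm\det(\bI-\bA)$ times a possibly empty minor of $\bW$. By faithfulness, it is zero exactly when it is zero for all edge weights. After scaling rows, this means that the same minor of $\hat\bR$ is zero. So the same sets of columns are bases in $\bR$ and in $\hat\bR$, and every set of columns has the same rank in both.

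(b) Put $Z=\cV\setminus F$. By (a), $\dim\cL(F)=p-\nu(Z)$. Since $F$ is closed, $\cL(F\cup\{v\})=\cL(F)$ for each $v\in Z$, and so $\nu(Z\setminus\{v\})=\nu(Z)$. By K\"onig's theorem, some $\nu(Z)$ rows and columns cover the non-zero entries of $\bR[[p],Z]$. This cover contains no column, because deleting that column would lower the matching number. Thus at least $p-\nu(Z)$ rows of $\bR$ are supported in $F$. They are independent, so they form a basis of $\cL(F)$.
\end{proof}

\begin{lemma}\label{lem:closure}
In a faithful model, $\Phi_k=\cl(\Pa(x_k))$ and
\[
\cD_k=\{x_l:\Fa(x_l)\subseteq\Phi_k\}=\{x_l:\Phi_l\subseteq\Phi_k\}.
\]
\end{lemma}
\begin{proof}
Let $F=\cl(\Pa(x_k))$ and $D=\{x_l:\Fa(x_l)\subseteq F\}$, so that $x_k\in D$. Each $v\in F\setminus\Fa(x_k)$ occurs in a relation supported in $\Pa(x_k)\cup\{v\}$. Lemma~\ref{lem:basis}(b) then gives $F=\Fa(D)$ and $\partial(D)=|F|-|D|=\rk F$.

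For any $D'\ni x_k$, the set $\Fa(D')$ supports $|D'|$ independent relations. Hence
\[
\partial(D')\ge\rk\Fa(D')\ge\rk\Fa(x_k)=\rk F .
\]
Equality forces $\Fa(D')\subseteq F$, that is, $D'\subseteq D$. Therefore $\cD_k=D$ and $\Phi_k=F$. The last equality in the lemma follows because $\Phi_l=\cl(\Fa(x_l))$ and $\Phi_k$ is closed.
\end{proof}

Every diagram has a faithful model, so the relation $x_l\in\cD_k$ is reflexive and transitive. Hence $\cQ$ is an algebra with identity, and it contains the inverse of each of its invertible elements.

Let $\cM_G$ and $\cM_\Phi$ be the spaces of $p\times(p+m)$ matrices whose $k$-th row is supported in $\Fa(x_k)$ and in $\Phi_k$, respectively. For $\mathbf M=[\mathbf M_\cX,\mathbf M_\cS]$ with $\mathbf M_\cX$ invertible, put $\omega(\mathbf M)=-\mathbf M_\cX^{-1}\mathbf M_\cS$. This depends only on the row space of $\mathbf M$, and $\omega(\bR)=\bW$.

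\begin{lemma}\label{lem:open}
The set of products $\cQ\cM_G$ contains a non-empty open subset of $\cM_\Phi$. A polynomial vanishes on the mixing matrices of all models with diagram $G$ if and only if it vanishes on $\omega(\cM_\Phi)$.
\end{lemma}
\begin{proof}
Multiplication maps $\cQ\times\cM_G$ into $\cM_\Phi$. Let $\bR$ belong to a faithful model with diagram $G$. The differential at $(\bI,\bR)$ is $(\dot\bQ,\dot\bR)\mapsto\dot\bQ\bR+\dot\bR$. By Lemmas~\ref{lem:basis} and~\ref{lem:closure}, its $k$-th row ranges over $\cL(\Phi_k)+\mathbb R^{\Fa(x_k)}$, independently of the other rows. This sum is $\mathbb R^{\Phi_k}$, since every $v\in\Phi_k$ is a combination of $\Pa(x_k)$. So the differential is onto, and the image of every neighborhood of $(\bI,\bR)$ contains a neighborhood of $\bR$ in $\cM_\Phi$.

For $(\bQ,\mathbf M)$ near $(\bI,\bR)$, the matrix $\omega(\bQ\mathbf M)=\omega(\mathbf M)$ is the mixing matrix of a model with diagram $G$. If $f$ vanishes on all such matrices, the rational function $f\circ\omega$ vanishes on an open subset of $\cM_\Phi$, and hence identically. The converse follows from $\cM_G\subseteq\cM_\Phi$.
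\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}
(a) Suppose that both models are faithful and have the same mixing matrix. They have the same closed sets, and for each closed $F$, Lemmas~\ref{lem:basis} and~\ref{lem:closure} give
\[
|\{k:\Phi_k\subseteq F\}|=|F|-\rk F=|\{k:\Phi'_k\subseteq F\}| .
\]
By induction on $|F|$, each closed set occurs equally often among the $\Phi_k$ and among the $\Phi'_k$. Thus the diagrams are equivalent, say $\Phi'_k=\Phi_{\pi(k)}$. The row $R'_k$ lies in $\cL(\Phi_{\pi(k)})$, which is spanned by the $R_l$ with $x_l\in\cD_{\pi(k)}$. So $\bR'=\bPi\bQ\bR$ with $\bQ\in\cQ$, and $\bQ$ is invertible because $\bR'$ has rank $p$.

Conversely, let $\bR'=\bPi\bQ\bR$. The row spaces agree, so the mixing matrices do. Since $\bQ\bR\in\cM_\Phi$, every model with the diagram of $\bR'$ has its mixing matrix in $\omega(\cM_\Phi)$. A minor that is zero at $\bW$ vanishes on $\omega(\cM_\Phi)$, by faithfulness of the first model and Lemma~\ref{lem:open}. Hence the second model is faithful.

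(b) Fix a faithful model with diagram $G'$ and mixing matrix $\bW_0$. For each $k$, choose a basis $I_k\subseteq\Pa'(x_k)$ of $\spn\Pa'(x_k)$, and $|I_k|$ coordinates $J_k$ on which these vectors form an invertible matrix. Given another matrix $\bW$, keep the weights of the edges from $\Pa'(x_k)\setminus I_k$ to $x_k$. Determine the weights from $I_k$ by requiring the equation of $x_k$ to hold in the coordinates $J_k$. These weights are rational in $\bW$ and give back the fixed model at $\bW_0$. So there is a polynomial $f$ with $f(\bW_0)\ne0$ such that, when $f(\bW)\ne0$, all weights are defined and non-zero and $\bI-\bA'$ is invertible.

The set $\omega(\cM_\Phi)$ depends only on the multiset of closed families. By Lemma~\ref{lem:open}, the same polynomials therefore vanish for $G$ and for $G'$. So for almost every model with diagram $G$, we have $f(\bW)\neq0$, and $\bW$ has the same zero minors as $\bW_0$. The zero minors determine the rank of every subset of $\cV$. Hence $I_k$ still spans $\Fa'(x_k)$, and the equation of $x_k$, which holds in the coordinates $J_k$, holds in all coordinates. We obtain a faithful model with diagram $G'$ and mixing matrix $\bW$. \qed

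\subsection{Proof of sufficiency in (a) and (b)}
If $\cD_k=\{x_k\}$ for all $k$, then $\cQ$ consists of diagonal matrices. By Theorem~\ref{thm:equiv}(a), in any faithful model with the same mixing matrix, $R'_k$ is a multiple of $R_{\pi(k)}$ for some permutation $\pi$. If $\pi(k)\neq k$, then $x_k$ is a parent of $x_{\pi(k)}$. A non-trivial cycle of $\pi$ would thus give a directed cycle in $G$. So $\pi$ is the identity. Both $R_k$ and $R'_k$ have coefficient $1$ on $x_k$, and hence $\bR'=\bR$. \qed

\subsection{Proof of necessity in (a) and (b)}
In each case we construct an equation matrix $\bPi\bQ\bR\ne\bR$ and apply Theorem~\ref{thm:equiv}(a). In the last two cases the new model is acyclic, as part (b) requires.

\textbf{Case (i): $G$ has a directed cycle.} Give each variable on the cycle the equation of its successor, scaled so that its own coefficient is $1$. Here $\bQ$ is diagonal. The result differs from $\bR$ because the rows of $\bR$ are independent.

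\textbf{Case (ii): $G$ is acyclic, and some $x_l\in\cD_k\setminus\{x_k\}$ is not a descendant of $x_k$.} Replace $R_k$ by $R_k+R_l$. Neither $x_k$ nor any of its descendants is in $\Fa(x_l)$. So the coefficient of $x_k$ stays $1$ and the new model is acyclic.

\textbf{Case (iii): $G$ is acyclic, and $\cD_k\setminus\{x_k\}$ is a non-empty set of descendants of $x_k$.} Fix a causal order, and let $x_l$ be the first member of this set. We claim that no parent of $x_l$ comes after $x_k$. Such a parent $x_j$ would lie in $\Phi_k$, so it would occur in a relation supported in $\Pa(x_k)\cup\{x_j\}$. This relation is a combination of rows indexed by $\cD_k$. As $\bI-\bA$ is unit triangular, the last row used is that of the last observed variable in the relation, which is $x_j$. Then $x_j\in\cD_k$, contrary to the choice of $x_l$.

Since $x_l$ is a descendant of $x_k$, the claim shows that $a_{lk}\ne0$ and that the other observed parents of $x_l$ precede $x_k$. Set
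\[
R'_l=R_l+a_{lk}R_k,\qquad R'_k=-R_l/a_{lk},
\]
and keep the other rows. This matrix has the form $\bPi\bQ\bR$, where $\bPi$ exchanges $k$ and $l$. The row $R'_l$ has coefficient $1$ on $x_l$ and $0$ on $x_k$, and $R'_k$ has coefficient $1$ on $x_k$. Moving $x_l$ to just before $x_k$ gives a causal order for the new model, in which the edge $x_k\to x_l$ is reversed. \qed

\subsection{Proof of (c)}
Let $\cU$ be the set of $p\times p$ matrices with unit diagonal whose other entries $q_{kl}$ vanish unless $x_l\in\cE_k$. The relation $x_l\in\cE_k$ is a strict partial order, so $\cU$ is a group. Put $F_k=\Phi_k\cap(\cP_k\cup\cS)$.

\begin{lemma}\label{lem:P}
In a faithful P-SCM the following hold.
\begin{enumerate}[(a)]
\item If $I\subseteq\cP_k\cup\cS$ and $x_k\in\spn I$, then $\Pa(x_k)\subseteq\spn I$.
\item The rows $R_l$ with $x_l\in\cE_k$ form a basis of $\cL(F_k)$.
\item The faithful P-SCMs with the same mixing matrix are exactly those with equation matrix $\bQ\bR$, $\bQ\in\cU$. For each $k$, they all have the same $\cP_k$ and $\Phi_k$.
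\end{enumerate}
\end{lemma}
\begin{proof}
The sets $\cP_k$ and $\cP_k\cup\{x_k\}$ contain all observed parents of their members. They therefore define submodels whose mixing matrices consist of rows of $\bW$, and these submodels are faithful.

For (a), apply Lemma~\ref{lem:basis}(b) to the closure of $I$ in the submodel on $\cP_k\cup\{x_k\}$. Some relation supported in this closure involves $x_k$, and $R_k$ is the only row of the submodel that does. So $\Fa(x_k)$ lies in the closure. Part (b) is Lemma~\ref{lem:basis}(b) for the closed set $F_k$ in the submodel on $\cP_k$.

For (c), note that in a faithful model $\Comp(x_k)$ is the support of row $k$ of $\bW$. So another faithful P-SCM with this mixing matrix has the same sets $\cP_k$. Applying (a) in both models gives $\Phi'_k=\Phi_k$. Then $R'_k-R_k\in\cL(F_k)$, and (b) gives $\bR'\in\cU\bR$. Conversely, let $\bQ\in\cU$. Row $k$ of $\bQ\bR$ has coefficient $1$ on $x_k$ and is otherwise supported in $\cP_k\cup\cS$. By Theorem~\ref{thm:equiv}(a) this model is faithful with the same mixing matrix, and so it is a P-SCM.
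\end{proof}

Thus the model is uniquely identifiable among P-SCMs exactly when every $\cE_k$ is empty. By Lemma~\ref{lem:closure}, $\cE_k\cup\{x_k\}$ is the absorbed set of $x_k$ in the submodel on $\cP_k\cup\{x_k\}$. It equals $\{x_k\}$ exactly when Condition~\ref{cond} holds relative to $\cP_k$. \qed

\section{Other proofs}
\subsection{Proof of Theorem~\ref{thm:effects}}
(a) Almost surely the model is faithful and $T_{ii}\ne0$. Put $\tau=T_{ji}/T_{ii}$ and $\delta_k=T_{jk}-\tau T_{ik}$. Then $\delta_i=0$. For $k\ne i$, the Schur complement formula shows that $\delta_k$ is the $(j,k)$ entry of the inverse of the matrix obtained from $\bI-\bA$ by deleting row and column $i$. Its power series in the weights is the sum over directed walks from $x_k$ to $x_j$ that avoid $x_i$. So, almost surely, $\delta_k=0$ exactly when every directed path from $x_k$ to $x_j$ contains $x_i$. It remains to show that the effect is identifiable exactly when $\delta_k=0$ for all $x_k\in\cK_i$.

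In any faithful model with the same mixing matrix, $R'_l$ is row $\pi(l)$ of $\bQ\bR$, where $\pi$ is admissible and $\bQ\in\cQ$. Column $i$ of $\bT'$ is then $y=\bT\bQ^{-1}e_{\pi(i)}$. Since $\bQ^{-1}\in\cQ$,
\begin{equation}\label{eq:delta}
y_j-\tau y_i=\sum_{k:\;x_{\pi(i)}\in\cD_k}\delta_k\,(\bQ^{-1})_{k,\pi(i)} .
\end{equation}
If $\delta_k=0$ on $\cK_i$, the effect $y_j/y_i$ equals $\tau$ whenever it is defined.

Otherwise, choose an admissible $\pi$ for which some $\delta_k$ in \eqref{eq:delta} is non-zero. We claim that none of the following rational functions of $\bQ\in\cQ$ is identically zero.
\begin{itemize}
\item The expression \eqref{eq:delta}. Indeed, $\bQ^{-1}$ ranges over all invertible elements of $\cQ$.
\item For each $l$, the entry of $\bQ\bR$ in row $\pi(l)$ and column $x_l$. Indeed, $x_l\in\Fa(\cD_{\pi(l)})$.
\item The entry $y_i$. Its numerator is the cofactor at $(\pi(i),x_i)$ of the $\cX$-block of $\bQ\bR$. This cofactor is a non-zero polynomial on $\cM_\Phi$, because $\pi$ supplies a matching. By Lemma~\ref{lem:open} it is non-zero on $\cQ\cM_G$. Row scalings can be absorbed in $\bQ$, so for almost every model it is a non-zero polynomial in $\bQ$.
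\end{itemize}
Choose an invertible $\bQ$ at which all these functions are non-zero, and scale the rows so that the entries in the second item are $1$. This only rescales $y$. By Theorem~\ref{thm:equiv}(a), we obtain a faithful model with the same mixing matrix in which the effect is defined and differs from $\tau$.

(b) By Lemma~\ref{lem:P}(c), $\bT'=\bT\bQ^{-1}$, where $\bQ^{-1}$ ranges over $\cU$. Hence
\[
T'_{ji}=T_{ji}+\sum_{k:\;x_i\in\cE_k}T_{jk}u_k
\]
with arbitrary real $u_k$. Almost surely, $T_{jk}\ne0$ exactly when $x_k$ has a directed path to $x_j$. This proves the first statement. The second holds because $R'_k-R_k$ ranges over the span of the rows indexed by $\cE_k$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
(a) A closed proper subset of $F$ has smaller rank and is processed before $F$. When $F$ is reached, the entries labeled by its proper subsets therefore span the sum of the spaces $\cL(F')$ over closed $F'\subsetneq F$. By Lemmas~\ref{lem:basis} and~\ref{lem:closure}, this sum is $\spn\{R_k:\Phi_k\subsetneq F\}$. So the algorithm appends exactly $|\{k:\Phi_k=F\}|$ entries.

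It follows that the algorithm stops when the last closed family has been processed. Its $p$ entries then span all rows of $\bR$, and they form a matrix $\bPi\bQ\bR$ with $\bQ\in\cQ$ invertible. The $\cX$-block is invertible, so the required matching exists, and Theorem~\ref{thm:equiv}(a) applies to the output. Each $\Phi_k$ has rank at most $d$. The closed sets of rank $r$ are found by taking closures of $r$-element sets, which gives the operation count.

(b) We reduce from the NP-complete problem of deciding whether some subset of distinct positive integers $t_1,\dots,t_n$ has sum $\sigma>0$. Subsets of size one are checked directly.

\emph{Isolating a solution.} Draw independent uniform weights $w_j\in[2n]$. By the isolation lemma of \citet{mvv87}, any fixed non-empty family of subsets of $[n]$ has a unique member of minimum weight with probability at least $1/2$. Put $K=2n^2+1$, replace $t_j$ by $Kt_j+w_j$, and try every target $K\sigma+w$ with $w\in[2n^2]$ and every size $q\in\{2,\dots,n\}$. The new integers are distinct, and a solution of any new instance solves the old one. So it suffices to find $Z$ when it is the only $q$-element set with $\sum_{j\in Z}t_j=\sigma$.

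\emph{The mixing matrix.} Let $\bH_0$ be the $q\times n$ matrix with columns
\[
(1,\ t_j,\ \dots,\ t_j^{q-2},\ t_j^q-\sigma t_j^{q-1})^\top .
\]
Any $q-1$ columns are independent. The maximal minor on columns $J$ is the Vandermonde determinant times $\sum_{j\in J}t_j-\sigma$, so it is zero only for $J=Z$. Let $\bH=\mathbf U\bH_0$ for a $q\times q$ matrix $\mathbf U$. Let $\mathbf E$ be the $q\times q$ identity matrix with its last row replaced by $(g_1,\dots,g_{q-1},1)$. Put $\bW=[\bH,\mathbf E]$, and call the sources $s_1,\dots,s_n,r_1,\dots,r_q$.

Choose the entries of $\mathbf U$, and then the $g_i$, independently and uniformly from $[2^{5n}]$. Below we require at most $4^n+1$ non-zero polynomials in $\mathbf U$ of degree at most $n$, and at most $8^n+2n$ non-zero affine functions of $g$, not to vanish. By the Schwartz--Zippel bound, all requirements hold with probability at least $1/2$. We first require that $\det\mathbf U$ and all minors of $\bH$ of order less than $q$ be non-zero. Then $\det\bH[[q],Z]$ is the only zero minor of $\bH$.

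\emph{The model.} On the columns $Z$, the last row of $\bH$ is a combination of the other rows, with non-zero coefficients $a_1,\dots,a_{q-1}$. The same identity fails in each column outside $Z$, since otherwise a second maximal minor would vanish. Require $g_i\notin\{0,a_i\}$. Then $\bW$ is the mixing matrix of a P-SCM with
\[
\Pa(x_i)=\{s_1,\dots,s_n,r_i\}\quad(i<q),\qquad
\Pa(x_q)=\{x_1,\dots,x_{q-1},r_1,\dots,r_q\}\cup\{s_j:j\notin Z\}.
\]
These sets have sizes $n+1$ and $n+q-1$. For $|D|\ge2$, we have $\partial(D)=n+|D|$ if $x_q\notin D$, and $\partial(D)\ge n+q$ otherwise. So the condition of Theorem~\ref{thm:main}(a) holds.

\emph{Faithfulness.} The zero entries of $\bW$ and the vanishing of $\det\bH[[q],Z]$ are forced by this diagram. Consider any other minor, with rows $I$, columns $J$ of $\bH$ and columns $L$ of $\mathbf E$. If $L\subseteq I$, it is affine in $g$ with constant term $\pm\det\bH[I\setminus L,J]\ne0$, and we require it to be non-zero. Now let $l\in L\setminus I$. If $q\notin I$, column $l$ is zero on $I$. If $q\in I$, column $l$ is supported on row $q$ alone, and a second such column of $\mathbf E$ forces the minor to vanish. In both situations the minor is zero because of the zero pattern. In the remaining situation it equals $\pm g_l\det\bH[I\setminus(L\cup\{q\}),J]\ne0$. Hence the model is faithful.

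A recovery algorithm applied to $\bW$ reveals $Z$ through $\Pa(x_q)$. All entries of $\bW$ have polynomial bit length. We run the algorithm on each trial for its polynomial time bound, and accept only after verifying a solution. This places the subset sum problem in RP. \qed

\subsection{Proof of Theorem~\ref{thm:B}}
\emph{Sufficiency.} Take another $\bB$-faithful P-SCM with the same $\bW$. It has the same sets $\cP_k$. We show that $R'_k=R_k$ by induction on $|\Comp(x_k)|$. The difference is a relation of the submodel on $\cP_k$, so $R'_k-R_k=\sum_{x_l\in\cP_k}\lambda_lR_l$. Put $Z=\cS\setminus\Ex(x_k)$. On $Z$, row $k$ of $\bB'$ equals $\lambda^\top\bB[\cP_k,Z]$, and by induction $\bB'$ and $\bB$ agree on the rows $\cP_k$. Thus $\bB'[\cP_k\cup\{x_k\},Z]$ has rank at most $|\cP_k|$.

Suppose that $b'_{kj}\ne0$ for some $s_j\in Z$. By \eqref{eq:B} and Hall's theorem, $\cP_k$ can be matched into $Z\setminus\{s_j\}$. The submatrix above then has matching number $|\cP_k|+1$, a contradiction. Hence $\lambda^\top\bB[\cP_k,Z]=0$. By \eqref{eq:B}, Hall's theorem and $\bB$-faithfulness, $\bB[\cP_k,Z]$ has full row rank. So $\lambda=0$.

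\emph{Necessity.} Suppose that $|\Ex(C)\setminus\Ex(x_k)|\le|C|$ for a non-empty $C\subseteq\cP_k$. Solving at most $|C|-1$ homogeneous equations, we find $\lambda\ne0$ supported in $C$ such that $c=\lambda^\top\bB$ has at most one non-zero entry outside $\Ex(x_k)$. Replace $R_k$ by $R_k+t\lambda^\top\bR$, where $t\neq0$ is so small that all non-zero minors of $\bB$ stay non-zero. This gives a different model with the same $\bW$. The new parents of $x_k$ lie in $\cP_k\cup\Comp(x_k)$, so the sets $\Comp$ are unchanged and the model is a P-SCM.

The support of $\bB$ gains at most one position $(k,j)$. Suppose that a square submatrix has a perfect matching in $\bB'$ but none in $\bB$. Then all its perfect matchings use $(k,j)$. Its determinant is $\pm tc_j$ times a minor of $\bB$ that has a perfect matching, and so it is non-zero. Hence the new model is $\bB$-faithful. \qed

\subsection{Proof of Theorem~\ref{thm:max}}
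Let $\bW$ come from a faithful P-SCM with diagram $G$. By Lemma~\ref{lem:P}(a), a smallest subset of $\cP_k\cup\cS$ whose span contains $x_k$ is a basis of $\spn\Pa(x_k)=\spn F_k$. So $\Phi_k$, $F_k$ and $\cE_k$ can be computed from $\bW$ within the stated bound. The set $F_k\setminus\cE_k$ is also a basis of this space. It spans because each member of $\cE_k$ is a combination of its parents, which lie in $F_k$ and precede it. It has the right size by Lemma~\ref{lem:P}(b).

Process the variables in order of increasing $|\Comp(x_k)|$. Compute $Z_k$ from the parent sets already chosen for $\cP_k$. If $F_k\setminus Z_k$ is a basis of $\spn F_k$, choose it as the parent set of $x_k$. Otherwise choose $F_k\setminus\cE_k$. Then solve for the coefficients, which are all non-zero by Lemma~\ref{lem:P}(a). Each new row differs from $R_k$ by an element of $\cL(F_k)$. By Lemma~\ref{lem:P}(b) and (c), the result is a faithful P-SCM with mixing matrix $\bW$. Call its diagram $G^*$, and let $\cG^*$ be the class of all diagrams obtained in this way. The rule does not depend on the labels or scales of the sources.

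The diagram $G^*$ is equivalent to $G$ and depends only on the sets $\cP_k$ and $\Phi_k$. Equivalent P-SCM diagrams share these sets, by Theorem~\ref{thm:equiv}(b) and Lemma~\ref{lem:P}(c). Hence $\cG^*$ contains exactly one P-SCM diagram equivalent to any given one, and $G^*=G$ for $G\in\cG^*$. The chosen parents are independent, so the rule returns every faithful model with diagram in $\cG^*$ exactly. If $G\notin\cG^*$, each faithful model with diagram $G$ has a competitor with diagram $G^*$. This proves maximality. It also shows that $\cG^*$ contains every diagram satisfying the condition of Theorem~\ref{thm:main}(c).

Finally, let $G\in\cG_0$, and assume by induction that the rule has chosen the true parent sets on $\cP_k$. In the marking procedure, match each removed variable to a source that caused its removal. These sources are distinct and have no child in the final set $J$. By the marriage condition and Hall's theorem, $J$ can be matched into $\Ex(J)$. So $\cP_k$ can be matched into $Z_k$. By Lemma~\ref{lem:basis}(a) in the submodel on $\cP_k$, no non-zero relation is supported in $(\cP_k\cup\cS)\setminus Z_k$. This independent set contains $\Pa(x_k)$, by the unique components condition. Therefore $F_k\setminus Z_k=\Pa(x_k)$ is a basis of $\spn F_k$, and the rule chooses it. Thus $\cG_0\subseteq\cG^*$, and Example~\ref{ex:nec} shows that the inclusion is strict. \qed

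\subsection{Proof of Proposition~\ref{prop:random}}\label{app:random}
Consider any acyclic diagram in which every observed variable has exactly $d$ parents. If Condition~\ref{cond} fails relative to $\cX$, some $D$ with $|D|\ge2$ has $\partial(D)\le d$. Let $x_k$ and $x_l$ be its first two members in a causal order. The $d$ parents of $x_k$ lie outside $D$, so they are all the outside parents of $D$. Hence $\Pa(x_l)\subseteq\Fa(x_k)$.

In the random diagram, such a pair exists with probability at most
\[
\binom p2\,(d+1)\Big/\binom md\longrightarrow0 .
\]
Next, since $m\le p$, there is a constant $c>0$ such that, for large $p$, each $x_k$ with $p/3<k\le2p/3$ has no exogenous parent with probability at least $c$. These events are independent, so with probability tending to one there are at least $cp/6$ such variables. Each $x_l$ with $l>2p/3$ then independently chooses one of them as a parent with probability at least $c/12$. So with probability tending to one there is an edge $x_k\to x_l$ with $\Ex(x_k)=\emptyset$. In that case either the diagram is not that of a P-SCM, or $x_k\in\cP_l$ and the marriage condition fails for $C=\{x_k\}$. \qed

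\end{document}
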